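\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hCov}{\widehat{\operatorname{Cov}}}
\newcommand{\Dev}{\operatorname{Dev}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{The Price of Rotational Invariance\\ in Clustering Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
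Can an algorithm that sees only inner products cluster a mixture of Bernoulli product distributions as well as one that sees coordinates? Consider $m$ samples in dimension $n$ from a fixed number of components, with weights bounded below and entries of mean at most $\sigma^2\le 1/2$. We give a polynomial-time, rotationally invariant algorithm that recovers the clusters down to the sharp information-theoretic threshold, Chernoff information $\log m$, as soon as $m\ge (n+\sigma^2n^{3/2})\,\mathrm{polylog}\,m$. For two components nothing else is assumed about the centers. For more components we add a weak condition that stops a third component from masking a pair. If coordinates may be used, $n\,\mathrm{polylog}\,m$ samples suffice.

We also prove a matching low-degree lower bound. When $n\le m\le\sigma^2n^{3/2-\Omega(1)}$, there is a mixture far above the threshold on which every rotationally invariant polynomial of degree up to a small power of $n$ fails. In this bound each $1$ in the data is perturbed by $\pm1/\log m$, which our algorithm tolerates.
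\end{abstract}

\section{Introduction}

Rotating a data set does not change its clusters. Yet algorithms for clustering discrete distributions have usually depended on the coordinates: they normalize features, average over blocks of features, or evaluate likelihoods. McSherry \cite{mcsherry01} conjectured that ordinary geometric operations should be enough. Mitra \cite{mitra26} gave a rotationally invariant algorithm for Bernoulli mixtures whose centers are far apart in Euclidean distance.

This leaves open whether geometric algorithms are \emph{as good} as the others. For discrete data, Euclidean distance does not decide whether clustering is possible. A rare feature can say a great deal about a sample while hardly moving it. The deciding quantity is the Chernoff information, which is a nonlinear function of the individual coordinates. So is the optimal rule for assigning a sample to a cluster.

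We show that a geometric algorithm can reach the Chernoff threshold, constant included, in polynomial time, under the assumptions of Section~\ref{sec:model}. It uses about
\[
n+\sigma^2n^{3/2}
\]
samples, where $n$ is the dimension and $\sigma^2$ bounds the density of the features. With access to coordinates, about $n$ samples suffice. So in the range $m\ge n\,\mathrm{polylog}\,m$, invariance is free when $\sigma^2\le n^{-1/2}$. For denser data we prove that low-degree invariant polynomials need the second term.

The cost turns up in an unexpected place. Spectral algorithms first find a rough partition and then clean it up, and it was the clean-up that seemed to require coordinates. We find that an optimal geometric clean-up needs only about $n$ samples. It is the rough partition that becomes harder. There are three ideas.

\emph{Third moments reveal the metric.} The covariance of the mixture is a diagonal matrix plus a matrix of low rank. After a rotation, second moments cannot separate the two, because the direction between two centers can hide among noisy features of the same variance. But a $0/1$ variable satisfies $x^2=x$, so its skewness determines its variance. We use this to compute an approximate inverse of the diagonal part, without ever finding the axes.

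\emph{Covariances perform coordinatewise arithmetic.} The covariances of the individual components are diagonal in the same hidden basis. Multiplying a vector by one of them is a coordinatewise operation, and a bounded number of these approximates the log-likelihood ratio. The difficulty is to control errors in the hidden $\ell_\infty$ norm, so that no rare feature receives a large weight.

\emph{A change of variables gives the lower bound.} Invariant polynomials are indexed by multigraphs on the samples. A vertex contributes a factor $m\sigma^4$, and an edge a factor $1/(n\sigma^4)$. We construct an instance and an expansion in which all but two vertices have degree at least three. Three edges for every two vertices give the threshold $m=\sigma^2n^{3/2}$.

Section~\ref{sec:model} gives the model, the theorems and earlier work. Section~\ref{sec:algorithm} describes the algorithm and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:lower} proves the lower bound.

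\section{Model}\label{sec:model}

Fix constants $k\ge2$ and $w,\gamma>0$. A mixture has centers $\mu_1,\dots,\mu_k\in[0,\sigma^2]^n$, where $\sigma^2\le1/2$, and weights $w_r\ge w$. Put $\bar\mu=\sum_r w_r\mu_r$. To draw a sample, choose a class $z\in[k]$ according to the weights, and then choose independent bits $x^\circ(i)$ with means $\mu_z(i)$.

We allow the ones to be recorded inexactly. In the observed vector $x$, each $1$ of $x^\circ$ is independently replaced by $1+\varepsilon$ or $1-\varepsilon$ with equal probability, where $0\le\varepsilon\le1/\log m$. The Bernoulli model is the case $\varepsilon=0$.

Given $m$ independent samples $x_1,\dots,x_m$, we must find their partition into classes exactly. The algorithm knows $k,w,\gamma,n,\sigma$. It is \emph{rotationally invariant} if its output is unchanged when one orthogonal map is applied to all samples. Equivalently, it needs only the inner products $\ip{x_a}{x_b}$. Running time counts arithmetic operations and eigendecompositions. Limits are taken as $m\to\infty$.

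The Chernoff information between two classes is
\[
\Ch_{rs}=\sup_{0<\lambda<1}\sum_i c_\lambda(\mu_r(i),\mu_s(i)),\qquad
c_\lambda(\mu,\nu)=-\log\big(\mu^\lambda\nu^{1-\lambda}+(1-\mu)^\lambda(1-\nu)^{1-\lambda}\big).
\]
The sum is concave and nonnegative in $\lambda$, so $\lambda=1/2$ gives at least half of the supremum. Hence, with $0/0=0$ and absolute implied constants,
\begin{equation}\label{eq:tri}
\Ch_{rs}\asymp\sum_i\frac{(\mu_r(i)-\mu_s(i))^2}{\mu_r(i)+\mu_s(i)}.
\end{equation}

\noindent\textbf{Separation condition:} For all $r\ne s$,
\begin{align}
\Ch_{rs}&\ge(1+\gamma)\log m,\label{eq:sep}\\
\sum_i\frac{(\mu_r(i)-\mu_s(i))^2}{\bar\mu(i)}&\ge\log^{3/4}m.\label{eq:mask}
\end{align}

Condition \eqref{eq:mask} says that the features distinguishing $r$ from $s$ are not swamped by a third class. For large $m$ it follows from \eqref{eq:sep} if $k=2$, or if the ratios $\mu_r(i)/\mu_s(i)$ are bounded. It also follows if all $\Ch_{rs}$ are $O(\log m)$, since the coordinates with $\bar\mu\ge2(\mu_r+\mu_s)$ then have total $\bar\mu$-mass $O(\log m)$.

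\begin{theorem}\label{thm:main}
There is a constant $c_0=c_0(k,w,\gamma)$ such that, under \eqref{eq:sep} and \eqref{eq:mask}, the partition can be found with probability $1-o(1)$ in polynomial time:
\begin{enumerate}
\item[(a)] by a rotationally invariant algorithm, if $m\ge(n+\sigma^2n^{3/2})\log^{c_0}m$;
\item[(b)] by a rotationally invariant algorithm, if $m\ge n\log^{c_0}m$ and all $\mu_r(i)$ are $\Omega(\sigma^2)$;
\item[(c)] by an algorithm that uses coordinates, if $m\ge n\log^{c_0}m$.
\end{enumerate}
Conversely, if some $\Ch_{rs}\le(1-\gamma)\log m$, then every algorithm succeeds with probability $o(1)$, even if it knows the centers.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\sigma^2\le1/2$, $n\le m\le\sigma^2n^{3/2-\gamma}$ and $\varepsilon=1/\log m$, with $n$ large. There is a mixture of two classes of equal weight, labeled $\pm1$, with Chernoff information at least $\log^2m$, such that every polynomial $f$ of degree at most $n^{c\gamma}$ in the inner products satisfies
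\[
|\E[f\,z_1z_2]|\le n^{-\gamma/4}\sqrt{\E f^2}.
\]
Here $z_a$ is the class of $x_a$, and $f$ may depend on the mixture.
\end{theorem}

So these polynomials cannot even correlate with the event that two given samples are in the same class, although Theorem~\ref{thm:main}(c) clusters the same mixture exactly once $m\ge n\log^{c_0}m$. Low-degree bounds are standard evidence of computational hardness \cite{schramm22}, but they do not cover all polynomial-time algorithms \cite{zadik22}. Our proof of Theorem~\ref{thm:lower} needs $\varepsilon>0$. We make no claim about the range $m<n$.

\paragraph{Related Work.}
The closest result is Mitra's \cite{mitra26}, which Seif and Chen \cite{seif24} reanalyzed. It requires $\|\mu_r-\mu_s\|^2\ge Ck\sigma^2w^{-1}(1+n/m+\log m)$ for a large $C$. If the informative features have density $p$, this exceeds \eqref{eq:sep} by a factor of order $\sigma^2/p$, which can be polynomial in $n$. Our procedure \textsc{Split} follows Mitra's scheme of finding rough centers and projecting onto their differences, but in a learned metric.

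Sharp thresholds are known for block models, where the features are themselves clustered \cite{abbe15,zhou20}, and for spherical Gaussians \cite{ndaoud22}. For unstructured Bernoulli centers, Lyu and Gu \cite{lyu25} refine a spectral partition by likelihood. Their method uses coordinates. It assumes means bounded away from $0$ and $1$, and at logarithmic separation it needs $n=o(\sqrt{m\log m})$. Unequal variances have also been handled using coordinates, by normalizing them \cite{dasgupta04} or by splitting them into two halves \cite{chaudhuri08}.

One could try to undo the rotation first. The method of Kueng and Tropp \cite{kueng21} needs order $n^2$ samples (see \cite{luh26}), and that of Chen, Song, Tao and Zhang \cite{chen22} is analyzed for uniformly random sparse vectors. There is evidence of a computational barrier at $n^2$ samples for independent component analysis \cite{auddy23} and for Gaussian mixtures with unknown covariance \cite{davis21}. The exponent $3/2$ is familiar from unfolding tensors of order three \cite{montanari14}. Our lower bound uses a dual certificate, as in \cite{wein23,sohn25}. Its change of variables is a form of the second Legendre transform of statistical physics \cite{dominicis64}.

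\section{The Algorithm}\label{sec:algorithm}

We describe the algorithm for Theorem~\ref{thm:main}(a). Each estimate uses a fresh batch of $\lfloor m/\log^3m\rfloor$ samples, and $O(\log^2m)$ batches are used in all. For random vectors $a,b$, let $\hCov(a,b)$ be the average of $\frac12(a-a')(b-b')^T$ over disjoint pairs of independent copies. Put
\[
\theta=\log^{-3/5}m,\qquad \Sigma=\Cov(x)+\tau I,\qquad \hat\Sigma=\hCov(x,x)+\tau I,
\]
where $\tau$ is a ridge that the algorithm lowers step by step.

\begin{algorithm}[H]
\caption{\textsc{Cluster}}
\begin{algorithmic}[1]
\STATE Divide the samples into three equal parts $X_1,X_2,X_3$.
\STATE Label $X_2\cup X_3$ with $\textsc{Learn}(X_1)$, and $X_1\cup X_3$ with $\textsc{Learn}(X_2)$.
\STATE Match the two labelings on $X_3$ and \textbf{return} the resulting partition.
\end{algorithmic}
\end{algorithm}

\textsc{Learn} returns a classifier. Its first two steps look for groups of classes that are far apart. Whenever one of them finds more than one group, we sort the unused samples into these groups, run \textsc{Learn} on each group, and return the combined classifier.

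\begin{algorithm}[H]
\caption{\textsc{Learn}}
\begin{algorithmic}[1]
\STATE With $\tau=\sigma^2$, run $\textsc{Split}(I/\sigma^2,I/\sigma^2,1/\theta)$.
\STATE For $\tau=\sigma^2,\sigma^2/2,\dots$, ending with the first value at most $2/n$, run $\textsc{Split}(\textsc{Metric}(\tau),\log^2m)$.
\STATE With the last $\tau$, obtain rough labels from $\textsc{Split}(\textsc{Metric}(\tau),\log^{1/20}m)$.
\STATE \textbf{return} the classifier that \textsc{Project} builds from the rough labels.
\end{algorithmic}
\end{algorithm}

In \textsc{Split}, $R$ is a large constant. We write $\|u\|_M^2=u^TMu$.

\begin{algorithm}[H]
\caption{$\textsc{Split}(\hat P,\hat P',t)$}
\begin{algorithmic}[1]
\STATE Let $\Pi$ project onto the eigenvectors of $\hat P^{1/2}\hat\Sigma\hat P^{1/2}$ with eigenvalue above $R$. Put $\pi=\Pi\hat P^{1/2}$.
\STATE For each of $\lceil\log^2m\rceil$ samples $x_0$, form the set $\{x:\|\pi x-\pi x_0\|\le R\}$. If it contains at least a $w/4$ fraction of a fresh batch, call the average of those samples a \emph{rough center}.
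\STATE Join rough centers $u,u'$ if $\|u-u'\|_{\hat P}\le t$. The connected components are the \emph{groups}.
\STATE Assign $x$ to the group of $u$ if $\ip{\hat P'(u-u')}{x-\frac12(u+u')}>0$ for all $u'$ outside that group.
\end{algorithmic}
\end{algorithm}

We invert a matrix $M$ by iterative refinement. Given fresh estimates $\hat M_0,\hat M_1,\dots$, set
\[
A_0=\hat M_0^{-1},\qquad A_j=A_{j-1}+A_0(I-\hat M_jA_{j-1}).
\]
The procedure $\textsc{Inverse}(M)$ returns $A_j$ for $j=\lceil\log_2m\rceil$.

Let $y=x-\bar\mu$. The third moment is the map $T(v)=\E[\ip vy\,yy^T]$, with adjoint $T^*(V)=\E[y\,(y^TVy)]$. From three independent samples form $p=x-x'$ and $q=x-x''$. Then $T(v)=\Cov(\ip vx,pq^T)$, and $\hat T$ denotes the corresponding estimate.

\begin{algorithm}[H]
\caption{$\textsc{Metric}(\tau)$}
\begin{algorithmic}[1]
\STATE Put $F=\theta(\hat\Sigma+\theta I)^{-1}$.
\STATE Obtain $A,A',A''$ from $\textsc{Inverse}(\Sigma)$, and two estimates $\hat T_1,\hat T_2$.
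\STATE Define $\hat Sv=\hat T_1^*\big(A\,\hat T_2(v)\,F\big)$, and form the matrix $\theta A'\hat SA''+A''+I$.
\STATE Repeat steps 2 and 3 with the same $F$.
\STATE \textbf{return} the symmetric part $\hat P$ of the first matrix, and the second matrix $\hat P'$.
\end{algorithmic}
\end{algorithm}

It remains to describe the clean-up. Let $\mathsf v(\mu)=\mu(1-\mu)$, and let $a_0,b_0$ be small constants depending on $\gamma$. For $j=0,1$ define
\[
\Phi_j=\int_{a_0}^{1-a_0}t^j\,\frac{\mathsf v(\mu)+\mathsf v(\nu)}{\mathsf v(t\mu+(1-t)\nu)}\,dt.
\]
The denominator equals $t\,\mathsf v(\mu)+(1-t)\mathsf v(\nu)+t(1-t)(\mu-\nu)^2$. Also $\mathsf v$ is injective on $[0,1/2]$, and $(\mu-\nu)^2/(\mathsf v(\mu)+\mathsf v(\nu))$ tends to zero at the origin. So $\Phi_j$ is given by a continuous function of
\begin{equation}\label{eq:args}
\Big(\frac{\mathsf v(\mu)}{\mathsf v(\mu)+\mathsf v(\nu)},\ \mathsf v(\mu),\ \mathsf v(\nu)\Big)\in[0,1]\times[0,1/4]^2.
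\end{equation}
Fix a polynomial $\phi_j$ that is within $b_0$ of this function on the whole box.

\begin{algorithm}[H]
\caption{\textsc{Project}}
\begin{algorithmic}[1]
\STATE Let $\tilde\mu_r,\tilde D_r$ be the mean and covariance of a sample with rough label $r$. Hats denote their estimates.
\FOR{each pair $r<s$}
\STATE Let $\tilde M=\tilde D_r+\tilde D_s+(\sum_l\tilde D_l+\tau I)\log^{-6}m$.
\STATE For $j=0,1$ compute $\hat v_j=\phi_j(A\hat D_r,\hat D_r,\hat D_s)\,A(\hat\mu_r-\hat\mu_s)$, where $A=\textsc{Inverse}(\tilde M)$. Order each monomial arbitrarily and use a fresh estimate for every factor.
\STATE Prefer $r$ to $s$ at $x$ if $\ip{\hat v_0}{x-\hat\mu_s}>\ip{\hat v_1}{\hat\mu_r-\hat\mu_s}$, and $s$ to $r$ otherwise.
\ENDFOR
\STATE \textbf{return} the classifier that outputs the label preferred to all others.
\end{algorithmic}
\end{algorithm}

For sparse data, $\hat v_0$ approximates an integral over $t$ of the linear discriminants of Anderson and Bahadur \cite{anderson62}. Every step above commutes with orthogonal maps, and the running time is polynomial.

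\section{Analysis}\label{sec:analysis}

Constants $c,C$ may depend on $k,w,\gamma$, but not on $c_0$. An event is \emph{overwhelming} if it has probability $1-m^{-\omega(1)}$. We write $X\prec Y$ if $|X|\le Y\log^Cm$ holds overwhelmingly (or always, when both sides are deterministic). When analyzing a batch we condition on the earlier ones. Put
\[
\zeta=\log^{-c_0/2}m,\qquad \kappa=1+\sigma^2\sqrt n.
\]
Then $\sqrt{n/m}\le\zeta$, and in case (a) also $\kappa n/m\le\zeta$. We choose $c_0$ last, so that every quantity shown to be $\prec\zeta$ is $o(\theta)$.

Condition \eqref{eq:sep} forces $n\sigma^2\to\infty$, so $1/n\le\tau\le\sigma^2$ throughout. Let $\delta_r=\mu_r-\bar\mu$, and define
\[
W=\diag(\bar\mu)+\tau I,\qquad \|v\|_*=\|v\|_\infty+\|v\|_W,\qquad L=\max_r\|\delta_r\|_{W^{-1}}^2.
\]
We have $1/n\le W_i\le2\sigma^2\le1$, $|\delta_r(i)|\le CW_i$ and $\|v\|_*\le2\|v\|$. The symbol $\circ$ is the entrywise product, and $\delta_r^2=\delta_r\circ\delta_r$. For a matrix $V$, $\diag V$ is the vector of its diagonal entries. Class $r$ has covariance $D_r=\diag(\mu_r\circ(1+\varepsilon^2-\mu_r))$, so
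\[
\Sigma=D+\sum_rw_r\delta_r\delta_r^T,\qquad D=\sum_rw_rD_r+\tau I\asymp W.
\]
In particular $\|\delta_r\|_{\Sigma^{-1}}\le C$, and
\begin{equation}\label{eq:wood}
\Sigma^{-1}u=D^{-1}\Big(u-\sum_rw_r\ip{\delta_r}{\Sigma^{-1}u}\delta_r\Big),\qquad
\|\Sigma^{-1}u\|_*\le C\big(\|W^{-1}u\|_\infty+\|u\|_{\Sigma^{-1}}\big).
\end{equation}

Call a fixed matrix \emph{bounded} if its operator norms for $\|\cdot\|_W$ and for $\|\cdot\|_*$ are both $\prec1$. If $L\prec1$, then $W^{-1}\Sigma$ and $\Sigma^{-1}W$ are bounded. Call a random matrix $Z$ \emph{negligible} if
\begin{enumerate}
\item[(N1)] its operator norm $\|Z\|_W$ is $\prec\zeta$, and
\item[(N2)] $\|Zv\|_*\prec\zeta\|v\|_*$ for every fixed $v$.
\end{enumerate}
If each factor of a product of bounded matrices receives an independent negligible error, then the product changes by a negligible matrix.

\subsection{Sampling and inversion}

Write $\Dev=\hCov-\Cov$.

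\begin{lemma}\label{lem:cov}
Let $a,b$ be random vectors whose dimensions and norms are at most a power of $m$. Suppose that $\|\Cov a\|\prec\alpha_0$ and $\|\Cov b\|\prec\beta_0$, and that $\|a\|^2\prec\alpha$ and $\|b\|^2\prec\beta$ after subtracting fixed vectors. Then, up to an additive $m^{-\omega(1)}$,
\begin{align}
\|\Dev(a,b)\|&\prec\sqrt{(\alpha\beta_0+\alpha_0\beta)/m}+\sqrt{\alpha\beta}/m,\label{eq:mat}\\
\Dev(a,b)&\prec\sqrt{\alpha\beta_0/m}+\sqrt{\alpha\beta}/m\qquad\text{if $a,b$ are scalars.}\label{eq:scal}
\end{align}
\end{lemma}

\begin{proof}
Set a summand to zero if it violates the norm bounds. This changes its mean by $m^{-\omega(1)}$. Now use the matrix Bernstein inequality \cite{tropp12}. For independent centered $d_1\times d_2$ matrices $Z_j$ of norm at most $B$, it gives
\[
\Pr\Big[\Big\|\sum Z_j\Big\|\ge t\Big]\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{s^2+Bt/3}\Big),
\]
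where $s^2$ is the larger of $\|\sum\E Z_jZ_j^T\|$ and $\|\sum\E Z_j^TZ_j\|$.
\end{proof}

Within a class the variables $y(i)^2/W_i$ are independent, at most $4n$, and of bounded mean. So $\|y\|_{W^{-1}}^2\prec n$. Applying \eqref{eq:mat} to $\Sigma^{-1/2}y$ shows that overwhelmingly $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$. If $L\prec1$, Bernstein's inequality also gives
\begin{equation}\label{eq:tail}
\ip vy\prec\|v\|_*\qquad\text{for every fixed }v.
\end{equation}
In that case Lemma~\ref{lem:cov} shows that $M=\Sigma$ and its estimate satisfy, for fixed $b,v$,
\begin{equation}\label{eq:est}
\|W^{-1}(\hat M-M)\|_W\prec\sqrt{n/m},\qquad \ip b{(\hat M-M)v}\prec\|b\|_W\|v\|_*/\sqrt m.
\end{equation}
Taking $b=e_i$ shows that $W^{-1}(\hat M-M)$ is negligible. The same holds for the covariance of $x$ conditioned on an event of constant probability.

\begin{lemma}\label{lem:inv}
Suppose that $W^{-1}M$ and $M^{-1}W$ are bounded and \eqref{eq:est} holds. Then $A=\textsc{Inverse}(M)$ satisfies, for fixed $b,v$,
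\[
\|(A-M^{-1})W\|_W\prec\sqrt{n/m},\qquad \ip b{(A-M^{-1})Wv}\prec\|b\|_{W^{-1}}\|v\|_*/\sqrt m.
\]
In particular, $(A-M^{-1})W$ is negligible.
\end{lemma}

\begin{proof}
Let $J=I-A_0M$. Overwhelmingly $\|J\|_W\le1/4$ and $\|A_0W\|_W\prec1$. The errors $Z_j=(A_j-M^{-1})W$ satisfy
\[
Z_j=J^jZ_0-\sum_{l=1}^jJ^{j-l}A_0(\hat M_l-M)A_{l-1}W.
\]
The first claim follows by induction. For the second, let $\|v\|_*=1$ and $a_j=\|A_jWv\|_*$. The estimate $\hat M_l$ is independent of the factors on both sides of it. So for some power $\ell$ of $\log m$, overwhelmingly
\begin{equation}\label{eq:rec}
|\ip b{Z_jv}|\le\|b\|_{W^{-1}}\Big(4^{-j}+\frac{\ell}{\sqrt m}\sum_{l\le j}4^{l-j}a_{l-1}\Big).
\end{equation}
Taking $b=e_1,\dots,e_n$ gives $a_j\le\ell+2\sqrt n\,4^{-j}+\frac18\sum_{l\le j}4^{l-j}a_{l-1}$. By induction $a_j\le2\ell+4\sqrt n\,2^{-j}$. Substitute this in \eqref{eq:rec} with $j=\lceil\log_2m\rceil$.
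\end{proof}

\subsection{The metric}

Fix the matrix $F$ from \textsc{Metric}. It commutes with an estimate $\hat\Sigma\asymp\Sigma$. Hence $F\preceq I$, $F\asymp\theta(\Sigma+\theta I)^{-1}$, and
\begin{equation}\label{eq:F}
\|Fv\|_\Sigma\le C\|v\|_\Sigma,\qquad \|Fu\|+\|F^{1/2}u\|+\|Fu\|_\Sigma\le C\|u\|_{\Sigma^{-1}}.
\end{equation}
The procedure estimates
\[
Sv=T^*\big(\Sigma^{-1}T(v)F\big),\qquad P=\theta\,\Sigma^{-1}S\Sigma^{-1}+\Sigma^{-1}+I.
\]
Define $\tn Y=\|\Sigma^{-1/2}YF^{1/2}\|_{\Fr}$, using the Frobenius norm. Then $S$ is symmetric and $v^TSv=\tn{T(v)}^2$.

Put $g=1+\varepsilon^2-2\bar\mu$. The diagonal of $D_r$ is $g\circ\delta_r-\delta_r^2$ plus a vector that does not depend on $r$. Expanding $T$ within each class, and using $\sum_rw_r\delta_r=0$, gives
\begin{align}
T(v)&=\diag(d)+X,\label{eq:T}\\
d&=g\circ\Sigma v+h\circ v-\sum_rw_r\ip v{\delta_r}\delta_r^2,\notag\\
X&=\sum_rw_r\big[\delta_r(D_rv)^T+(D_rv)\delta_r^T+\ip v{\delta_r}\delta_r\delta_r^T\big].\notag
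\end{align}
Here $h(i)+g(i)D_{ii}$ is the average third central moment of $x(i)$ within a class, so $|h(i)|\le CW_i$. Note that $\|\Sigma^{-1/2}X\Sigma^{-1/2}\|_{\Fr}\le C\|v\|_\Sigma$. Taking adjoints, with $\Delta=\diag V$,
\begin{equation}\label{eq:Tstar}
T^*(V)=\Sigma(g\circ\Delta)+h\circ\Delta+\sum_rw_r\Big[D_r(V+V^T)\delta_r+\big(\delta_r^TV\delta_r-\ip{\delta_r^2}\Delta\big)\delta_r\Big].
\end{equation}

The next lemma says that $P$ can take the place of $W^{-1}$.

\begin{lemma}\label{lem:metric}
If $\|\delta_r\|\le C/\theta$ for all $r$, then
\begin{equation}\label{eq:metric}
c\,\theta\,W^{-1}\preceq P\preceq CW^{-1},\qquad \|Pu\|_\infty\le C\big(\|W^{-1}u\|_\infty+\|u\|_P\big)\quad\text{for all }u.
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi_i=\theta/(W_i(W_i+\theta))$. We claim that for every vector $a$,
\begin{equation}\label{eq:schur}
c\sum_i\chi_ia_i^2-C\|a\|^2\le\tn{\diag(a)}^2\le C\sum_i\chi_ia_i^2.
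\end{equation}
The middle term is $a^T(\Sigma^{-1}\circ F)a$. Entrywise products preserve the order of positive semidefinite matrices, which gives the upper bound. For the lower bound write
\[
\Sigma^{-1}=D^{-1}-H,\qquad \theta(\Sigma+\theta I)^{-1}=\theta(D+\theta I)^{-1}-H'.
\]
By the Woodbury formula $H,H'\succeq0$, $H_{ii}\le C$ and $H'_{ii}\le C\theta W_i^2/(W_i+\theta)^2$. In the entrywise product, $H\circ H'\succeq0$, and the two cross terms are diagonal with bounded entries. This proves \eqref{eq:schur}.

In particular $\tn{\diag(\delta_r^2)}^2\le C\theta\|\delta_r\|^2\le C/\theta$. Put $v=\Sigma^{-1}u$. By \eqref{eq:T},
\[
\tn{T(v)-\diag(g\circ u)}^2\le C\theta^{-1}\|u\|_{\Sigma^{-1}}^2.
\]
Therefore
\[
\|u\|_P^2\asymp\theta\,\tn{\diag(g\circ u)}^2+\|u\|^2_{\Sigma^{-1}}+\|u\|^2.
\]
This is at most $C\|u\|^2_{W^{-1}}$. For the lower bound, the term $\|u\|^2$ covers the coordinates with $W_i\ge\theta$. On the others $g(i)\ge1/2$ and $\chi_i\ge1/(2W_i)$, so \eqref{eq:schur} covers them.

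For the last claim let $N=\|W^{-1}u\|_\infty+\|u\|_P$. By \eqref{eq:wood}, $\|v\|_\infty+\|v\|_\Sigma\le CN$. So $|d(i)|\le CNW_i$, and
\[
\|\Sigma^{-1/2}T(v)\Sigma^{-1/2}\|\le CN,\qquad \tn{T(v)}\le N/\sqrt\theta.
\]
Let $V=\Sigma^{-1}T(v)F$ and $\Delta=\diag V$. With \eqref{eq:F} we obtain
\begin{align*}
|\Delta(i)|&\le CN\|e_i\|_{\Sigma^{-1}}\|Fe_i\|_\Sigma\le CN,&
\|\Delta\|_W&\le\|W^{1/2}V\|_{\Fr}\le CN/\sqrt\theta,\\
|\ip{\delta_r^2}\Delta|&\le\tn{\diag(\delta_r^2)}\,\tn{T(v)}\le CN/\theta,&
\|V^T\delta_r\|&+|\delta_r^TV\delta_r|+\|V\delta_r\|_\Sigma\le CN.
\end{align*}
Also $\|F\delta_r\|_\infty+\|F\delta_r\|_\Sigma\le C$, so \eqref{eq:T} gives $\|W^{-1}T(v)F\delta_r\|_\infty\le CN$. By \eqref{eq:wood}, $\|V\delta_r\|_*\le CN$. Insert these bounds in \eqref{eq:Tstar}, and apply \eqref{eq:wood} to every term except the first. This gives $\|\Sigma^{-1}T^*(V)\|_\infty\le CN/\theta$. Finally, $Pu=\theta\Sigma^{-1}T^*(V)+v+u$.
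\end{proof}

The next lemma is the only place where $\sigma^2n^{3/2}$ samples are needed.

\begin{lemma}\label{lem:estimate}
In case (a), if $L\prec1$ and $\|\delta_r\|\le C/\theta$ for all $r$, then $(\hat P'-P)W$ is negligible, and overwhelmingly $\hat P\asymp P$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:metric} $PW$ is bounded, and hence so is $W^{-1}S$. By Lemma~\ref{lem:inv} and $P\succeq c\theta W^{-1}$, it suffices to show that $W^{-1}(\hat S-S)$ is negligible. Write
\[
(\hat S-S)v=\Dev_2(b,x)\,v+\Dev_1(x,b')\,v+T^*\big((A-\Sigma^{-1})T(v)F\big),
\]
where subscripts name the batches, $b=\hat T_1^*(Apq^TF)$ and $b'=T^*(A^Tpq^TF)$. Since $L\prec1$, \eqref{eq:Tstar} gives
\begin{equation}\label{eq:adj}
\|W^{-1}T^*(V)\|_\bullet\prec\|\diag V\|_\bullet+\max_r\big(\|V\delta_r\|_\bullet+\|V^T\delta_r\|_\bullet\big),\qquad\bullet\in\{W,*\}.
\end{equation}

\emph{Step 1: the size of $b$ and $b'$.} Let $a$ be $Ap$ or $A^Tp$, and let $f=Fq$. Then
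\[
\|a\|_W\prec\sqrt n,\quad \ip a{\delta_r}\prec1+n/\sqrt m,\quad \|f\|_\infty\prec1,\quad\ip f{\delta_r}\prec1,\quad\|f\|_W\prec\sigma^2\sqrt n.
\]
For the second bound, split $A=\Sigma^{-1}+(A-\Sigma^{-1})$ and use \eqref{eq:tail} and Lemma~\ref{lem:inv}. The third and fourth are \eqref{eq:tail} applied to $Fe_i$ and $F\delta_r$. The fifth follows from $W\preceq2\sigma^2I$. By \eqref{eq:adj}, $\|T^*(af^T)\|_{W^{-1}}\prec\sqrt n+\kappa n/\sqrt m$.

Now fix $a,f$ and let the first batch vary. We have $(\hat T_1-T)^*(af^T)=\Dev_1(x,\ip fq\,p)\,a$, where $\ip fq\prec\|f\|_*\prec\kappa$. By \eqref{eq:mat}, its $W^{-1}$-norm is $\prec\kappa\sqrt{n/m}\cdot\sqrt n$. Thus
\begin{equation}\label{eq:bsize}
\|b\|_{W^{-1}},\ \|b'\|_{W^{-1}}\prec\zeta\sqrt m.
\end{equation}

\emph{Step 2: the variance of $b$ and $b'$.} Let $JV=(W^{1/2}VW^{1/2},\,W^{1/2}\diag V)$, viewed as a Euclidean vector. For every fixed $V$,
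\begin{equation}\label{eq:quad}
\Var(p^TVq)\prec\|JV\|^2\le2\|W^{1/2}V\|_{\Fr}^2.
\end{equation}
To see this, expand $(y-y')^TV(y-y'')$. The terms with independent factors are controlled by $\Cov(x)\preceq C(1+L)W$. In $y^TVy$, condition on the class. Its coordinates are independent, with second and fourth central moments $O(W_i)$. The conditional mean depends on the class through $\delta_r^TV\delta_r$ and $\tr(VD_r)$, and $|\tr V(D_r-D_s)|\le C\sqrt L\,\|\diag V\|_W$.

Consider the random vector $J(A^Tpq^TF)$. Its squared norm is $\prec n\kappa^2$ by Step 1. Each unit linear functional of it has the form $p^TAYFq$ with $\|W^{-1/2}Y\|_{\Fr}\le2$. So its covariance has norm $\prec1$, by \eqref{eq:quad}. Its empirical covariance with $\ip vx$ is $J(A^T\hat T_1(v)F)$. Hence \eqref{eq:mat} gives, for all $v$ at once,
\[
\|J(A^T\hat T_1(v)F)\|\prec(1+\kappa\sqrt{n/m})\|v\|_W\le2\zeta\sqrt{m/n}\,\|v\|_W.
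\]
We have $\ip vb=p^TA^T\hat T_1(v)Fq$ and $\ip v{b'}=p^TAT(v)Fq$. Also $\|W^{-1/2}T(v)\|_{\Fr}\prec\|v\|_W$ by \eqref{eq:T}. So \eqref{eq:quad} yields
\begin{equation}\label{eq:bvar}
\Var\ip vb,\ \Var\ip v{b'}\prec\zeta^2(m/n)\|v\|_W^2.
\end{equation}
Now \eqref{eq:mat}, \eqref{eq:bsize} and \eqref{eq:bvar} prove (N1) for the first two terms of $\hat S-S$. From here on fix $v$ with $\|v\|_*=1$. By \eqref{eq:scal}, $\Dev_2(\ip vx,b(i))\prec\zeta\sqrt{W_i/n}$. This proves (N2) for the first term.

\emph{Step 3: (N2) for the second term.} We claim that $Q=p^TAT(v)Fq$ is within $\prec1+\kappa\sqrt{n/m}$ of a constant. Then \eqref{eq:scal} gives $\Dev_1(Q,x(i))\prec\zeta\sqrt{W_i/n}$, as required.

The matrix $W^{-1}T(v)$ is bounded, by \eqref{eq:T}. Apply Lemma~\ref{lem:inv} with $p,q$ fixed. It shows that replacing $A$ by $\Sigma^{-1}$ changes $Q$ by $\prec\sqrt n\,\kappa/\sqrt m$.

By \eqref{eq:wood} and \eqref{eq:T}, $\Sigma^{-1}T(v)$ equals $\diag(\xi)$ plus $O(k)$ matrices $uu'^T$, where $\|\xi\|_*,\|u\|_*,\|u'\|\prec1$. The rank-one terms contribute $\prec1$, by \eqref{eq:tail}. In $p^T\diag(\xi)Fq$, condition on the classes and write $y=\delta_z+\omega$. Every term with independent factors is $\prec1$: the vector $F$ times the right factor has $\ell_\infty$ norm $\prec1$, and then \eqref{eq:tail} applies to the left factor.

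There remains $\sum_{i,j}\xi_iF_{ij}\omega_i\omega_j$. The part with $j<i$ is a martingale in $i$, with coefficients $\xi_i\sum_{j<i}F_{ij}\omega_j\prec|\xi_i|$. Stop it when a coefficient exceeds this bound. Its increments and total conditional variance are then $\prec1$. So it is $\prec1$, by the martingale form of Bernstein's inequality \cite{freedman75}. The part with $j>i$ is treated in reverse order. The part with $j=i$ is within $\prec1$ of $\sum_i\xi_iF_{ii}(D_z)_{ii}$, which varies with $z$ by at most $C\sqrt L\|\xi\|_W$. This proves the claim.

\emph{Step 4: the third term.} Property (N1) follows from Lemma~\ref{lem:inv} and the bound $\|W^{-1/2}T(v)\|_{\Fr}\prec\|v\|_W$. Let $V=(A-\Sigma^{-1})T(v)F$. The first bound in Lemma~\ref{lem:inv} gives
\[
\|\diag V\|_W\prec\zeta,\qquad |V_{ii}|\prec\zeta\|e_i\|_{W^{-1}}\|Fe_i\|_W\prec\zeta,\qquad\|V^T\delta_r\|\prec\zeta.
\]
The second gives $\|V\delta_r\|_*\prec\zeta$. Now \eqref{eq:adj} proves (N2).
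\end{proof}

\subsection{The rough partition}

\begin{lemma}\label{lem:split}
Let $P$ satisfy \eqref{eq:metric}, let $\hat P\asymp P$, and let $t\ge\log^{1/20}m$. Suppose that either $\hat P'=P$, or else $L\prec1$ and $(\hat P'-P)W$ is negligible and independent of $\hat P$. Then overwhelmingly the groups of $\textsc{Split}(\hat P,\hat P',t)$ correspond to a partition of the classes, with the following properties.
\begin{itemize}
\item Classes in the same group have $\|\mu_r-\mu_s\|_P\le Ct$.
\item A fresh sample fails to be assigned to its group with probability at most $e^{-ct}$, even given its class and the value of any one coordinate.
\end{itemize}
If $\hat P'=P=I/\sigma^2$, the last bound improves to $e^{-ct^2}$.
\end{lemma}

\begin{proof}
We have $\hat P^{1/2}D\hat P^{1/2}\preceq CI$, so $\Pi$ has rank at most $k$ when $R$ is large. Within class $r$, therefore, $\E\|\pi x-\pi\mu_r\|^2$ is bounded independently of $R$. Since $w\delta_r\delta_r^T\preceq2\hat\Sigma$, we also have $\|(I-\Pi)\hat P^{1/2}\delta_r\|\le C$.

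Let $B$ be a set that is kept in step 2, with center $x_0$. Overwhelmingly $\Pr(B)\ge w/8$. Let $d_s=\|\pi\mu_s-\pi x_0\|$, and let $r$ minimize it. Then $\|\mu_s-\mu_r\|_P\le C(1+d_s)$. Within class $s$, Chebyshev's inequality gives $\Pr(B)\le C/(1+d_s^2)$, and Cauchy--Schwarz gives $\|\E[(x-\mu_s)1_B]\|_P\le C$. So $\E[x\mid B]$ is within $C$ of $\mu_r$. The sampling error is $\prec\sqrt{n/m}$. Hence the rough center $u$ has $\|u-\mu_r\|_P\le C$. Also $0\le u(i)\le CW_i$, because $u$ averages a constant fraction of a nonnegative batch.

Overwhelmingly every class $r$ supplies some $x_0$ with $d_r\le R/2$. Its set has probability at least $w/2$ and is kept. So every $\mu_r$ is within $C$ of a rough center. As $t\to\infty$, the rough centers near one class lie in one group. This gives the partition and the first property.

Let $x$ be in class $r$, let $u$ be a rough center near $\mu_r$, and let $u'$ be in another group. Put $\rho=\|u-u'\|_P\ge ct$ and $v=\hat P'(u-u')$. By \eqref{eq:metric} and the hypothesis on $\hat P'$,
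\[
\|v\|_*\le C\rho,\qquad \ip v{\mu_r-\tfrac12(u+u')}\ge\tfrac12\rho^2-C\rho.
\]
Fixing one coordinate moves $\ip vx$ by at most $C\rho$. By Bernstein's inequality the comparison fails with probability at most $e^{-c\rho}$. For $P=I/\sigma^2$ we have $\|v\|_\infty\le C$, and the bound is $e^{-c\rho^2}$. Sum over the $O(\log^2m)$ choices of $u'$. No other group can claim $x$, since the comparisons are antisymmetric.
\end{proof}

\subsection{The clean-up}

The conditioning on one coordinate in Lemma~\ref{lem:split} is essential. Without it, the rough labels could be wrong on every sample that has some rare feature, and the clean-up would learn this mistake.

\begin{lemma}\label{lem:project}
Assume \eqref{eq:sep}, $\tau\le2/n$ and $L\le\log^5m$. Suppose the rough label is wrong or missing with probability at most $\eta=\log^{-\omega(1)}m$, even given any one coordinate. Then overwhelmingly the classifier returned by \textsc{Project} has error at most $m^{-1-\gamma/2}$.
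\end{lemma}

\begin{proof}
\emph{Step 1: estimation.} Let $\mathcal E$ be any event on which the rough label fails. Let $\varphi$ be $1$, or $\ip vy$ with $\|v\|_*=1$, so that $\varphi\prec1$. Since $\E[|y(i)|1_{\mathcal E}]\le C\eta W_i$, we get $\|W^{-1}\E[y\varphi1_{\mathcal E}]\|_\infty\prec\eta$. Cauchy--Schwarz gives $\|\E[y\varphi1_{\mathcal E}]\|_{W^{-1}}\prec\sqrt\eta$. Therefore
\[
\|W^{-1}(\tilde\mu_r-\mu_r)\|_*\prec\sqrt\eta,\qquad \|W^{-1}(\tilde D_r-D_r)v\|_*\prec\sqrt\eta\,\|v\|_*\quad\text{for all }v.
\]
The last matrix is self-adjoint for $\|\cdot\|_W$. Its norm there equals its spectral radius, which is also $\prec\sqrt\eta$.

Fix $r<s$ and put $\mu=\mu_r$, $\nu=\mu_s$, $\delta=\mu-\nu$ and $\Ch=\Ch_{rs}$. Define $M$ like $\tilde M$, with $D_l$ in place of $\tilde D_l$. It is diagonal, and $W^{-1}M$ and $M^{-1}W$ are bounded. By a Neumann series, $(\tilde M^{-1}-M^{-1})W$ is negligible. Bernstein's inequality gives $\|W^{-1}(\hat\mu_l-\tilde\mu_l)\|_*\prec\zeta$. With \eqref{eq:est} and Lemma~\ref{lem:inv}, we obtain
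\[
\|\hat v_j-v_j\|_*\prec\zeta,\qquad v_j=\phi_j(M^{-1}D_r,D_r,D_s)M^{-1}\delta.
\]
So the statistic compared with zero is overwhelmingly $Z+o(1)$, where $Z=\ip{v_0}{x-\nu}-\ip{v_1}\delta$.

\emph{Step 2: comparison with a likelihood ratio.} Let $\mu'=\mu-a_0\delta$ and $\nu'=\nu+a_0\delta$. Integrate the derivative of the log-likelihood along the segment from $\nu'$ to $\mu'$. This shows that the log-likelihood ratio of these two centers is
\[
Z^\circ=\ip{l_0}{x^\circ-\nu}-\ip{l_1}\delta,\qquad l_j(i)=\frac{\Phi_j\,\delta(i)}{\mathsf v(\mu(i))+\mathsf v(\nu(i))},
\]
with $\Phi_j$ evaluated at $\mu(i),\nu(i)$.

Call $i$ \emph{light} if $\mu(i)+\nu(i)<W_i\log^{-5}m$. Such a coordinate has $W_i\le4/n$ or $W_i\le16\delta_r(i)^2/W_i$. So the light coordinates have total mass $O(1)$ under $\mu+\nu$. All entries of $v_j$ and $l_j$ are bounded. Hence in class $r$ or $s$ the light coordinates overwhelmingly contribute at most $b_0\log m$ to $|Z-Z^\circ|$.

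On the other coordinates, the arguments of $\phi_j$ are within $o(1)$ of \eqref{eq:args}. So
\[
|v_j(i)-l_j(i)|+\varepsilon|v_0(i)|\le4b_0\,|\delta(i)|/(\mu(i)+\nu(i)).
\]
By \eqref{eq:tri}, their contribution to $Z-Z^\circ$ is a sum of independent terms of size $O(b_0)$, with mean $O(b_0\Ch)$ and variance $O(b_0^2\Ch)$. The constants here are absolute. Thus
\begin{equation}\label{eq:close}
\Pr\big[|Z-Z^\circ|>\sqrt{b_0}\,\Ch\big]\le2e^{-c\,\Ch/\sqrt{b_0}}+m^{-\omega(1)}.
\end{equation}

\emph{Step 3: the exponent.} Let $\Ch'$ be the Chernoff information of $\mu'$ and $\nu'$. By monotonicity in each coordinate, $\E e^{-(1-\lambda)Z^\circ}$ is no larger under $\mu$ than under $\mu'$. So in class $r$ we have $\Pr[Z^\circ\le t]\le e^{t-\Ch'}$ for $t\ge0$. The symmetric bound holds in class $s$.

We check that $\Ch'\ge(1-\gamma')\Ch$ for any fixed $\gamma'>0$, if $a_0$ is small. By concavity, restricting $\lambda$ to $[\lambda_0,1-\lambda_0]$ retains a fraction $1-2\lambda_0$ of $\Ch$. For scalars,
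\[
1-e^{-c_\lambda(\mu,\nu)}=H(\mu,\nu)+H(1-\mu,1-\nu)\le\tfrac12,\qquad H(a,b)=\lambda a+(1-\lambda)b-a^\lambda b^{1-\lambda}.
\]
Here $H(a,b)$ is $(a-b)^2/(a+b)$ times a positive continuous function of $(\lambda,a/(a+b))$ on the compact set $[\lambda_0,1-\lambda_0]\times[0,1]$. Passing to $\mu',\nu'$ preserves $a+b$, multiplies $a-b$ by $1-2a_0$, and moves $a/(a+b)$ by at most $a_0$. The claim follows by uniform continuity.

Take $t=\sqrt{b_0}\,\Ch+1$ and combine with \eqref{eq:close} and \eqref{eq:sep}. For small $a_0$ and $b_0$, each comparison fails with probability $o(m^{-1-\gamma/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider case (a). In step 1 of \textsc{Learn}, $W\asymp\sigma^2I$, so $P=I/\sigma^2$ satisfies \eqref{eq:metric}. A split has error $\exp(-c\log^{6/5}m)=m^{-\omega(1)}$. If there is none, then $\|\delta_r\|\le C\sigma/\theta$ and $L\le C/\theta^2$.

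Lemmas~\ref{lem:metric}, \ref{lem:estimate} and \ref{lem:split} now apply in step 2. A split again has error $m^{-\omega(1)}$. If there is none, then $L\le C\theta^{-1}\log^4m$. Halving $\tau$ at most doubles $L$, so $L\le\log^5m$ at every stage.

After a split, overwhelmingly every sample is sorted correctly. So we may treat each group's samples as drawn from its sub-mixture. This has weights at least $w$, and it satisfies \eqref{eq:sep}, and \eqref{eq:mask} up to a constant factor. There are fewer than $2k$ calls in all.

In step 3, the coordinates with $\bar\mu(i)\le\tau$ contribute $O(1)$ to \eqref{eq:mask}. So
\[
\|\mu_r-\mu_s\|_P\ge c\,(\theta\log^{3/4}m)^{1/2}=c\log^{3/40}m,
\]
which is much larger than $\log^{1/20}m$. By Lemma~\ref{lem:split} each group is a single class, and Lemma~\ref{lem:project} applies. Both classifiers in \textsc{Cluster} are therefore correct on all their samples with probability $1-o(1)$. Since $X_3$ contains every class, the matching is correct.

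For (b), replace both outputs of \textsc{Metric} by $I/\sigma^2$. For (c), replace them by $(\diag(\hat\mu)+\tau I)^{-1}$, where $\hat\mu$ is the mean of a batch. In both cases the matrix is diagonal and $\asymp W^{-1}$, so it satisfies \eqref{eq:metric}, and Lemma~\ref{lem:estimate} is not needed.

The converse is the usual change of measure, with a correction for very unequal means. We may reveal $x^\circ$. Write $\KL(q\|\mu)$ for the divergence between Bernoulli products. Since $\sum_ic_\lambda=\min_q[\lambda\KL(q\|\mu_r)+(1-\lambda)\KL(q\|\mu_s)]$, the minimax theorem gives a $q$ for which both divergences are at most $\Ch_{rs}$. Let $B$ be the set of coordinates with $q(i)>K\min(\mu_r(i),\mu_s(i))$. Then $\sum_Bq(i)\le2\Ch_{rs}/(\log K-1)$. For scalars $\mu\le1/2$ and any $a>0$,
\[
\KL(q\|\mu)+aq\ge-\log(1-\mu+\mu e^{-a})\ge(1-2e^{-a})\KL(0\|\mu).
\]
Choose $a$ and then $K$ to be large constants, and set $q=0$ on $B$. Both divergences remain below $(1-\gamma/2)\log m$.

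The likelihood ratios of single coordinates are now at most $K$. So under $q$ both log-likelihood ratios have variance $O(\log m)$. By Chebyshev's inequality, the two classes have overlap (one minus total variation distance) at least $\frac12m^{-1+\gamma/3}$. Given the centers, the samples pose independent decision problems. Allowing for the $k!$ namings of the classes, the probability of success is at most $k!\,(1-\frac w2m^{-1+\gamma/3})^m=o(1)$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Notation is local to this section. Let $D\le n^{c\gamma}$ be the degree. The letter $K$ denotes quantities of the form $(D\log m)^{O(1)}$, with absolute exponents. The hypotheses imply $\sigma^2\ge n^{-1/2+\gamma}$.

\paragraph{The instance.}
Put $\Lambda=\log^2m$ and $p=\sigma^2/(8\Lambda)$. Choose an even $t$ with $\Lambda\le tp\le2\Lambda$, and a vector $s\in\{\pm1\}^t$ with sum zero. On $t=o(n)$ \emph{informative} coordinates, class $z$ has means $p(1+zs_i)$. The Chernoff information is at least $-\frac t2\log(1-2p)\ge\Lambda$. The covariance of these coordinates is $\lambda_2I+p^2ss^T$, with eigenvalues
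\[
\lambda_2=p(1+\varepsilon^2-2p),\qquad\lambda_1=\lambda_2+tp^2\le\sigma^2/2.
\]
Divide the other coordinates into two families of \emph{decoys}, each of size at least $n/3$. In both classes, family $j$ has mean $p_j\in[p/4,\sigma^2]$, chosen so that its variance $p_j(1+\varepsilon^2-p_j)$ equals $\lambda_j$. Thus
\begin{equation}\label{eq:two}
\Cov(x)=\lambda_1\Pi_1+\lambda_2\Pi_2,
\end{equation}
where $\Pi_1$ projects onto the span of $s$ and the first family, and $\Pi_2=I-\Pi_1$.

Let $y_a=x_a-\bar\mu$ for $a\in[m]$. Let $y_0=\sum_j\Pi_j\bar\mu/p_j$, which equals $1$ on every decoy. An \emph{edge} $e=(j,a,b)$ consists of a color $j\in\{1,2\}$ and an unordered pair $a,b\in\{0,\dots,m\}$, not both zero. Loops are allowed. Put $G_e=\ip{y_a}{\Pi_jy_b}$. Every $\ip{x_a}{x_b}$ is an affine function of the $G_e$, so it suffices to treat polynomials in the $G_e$. For a multiset $\alpha$ of edges, let $V(\alpha)\subseteq[m]$ be its set of nonzero vertices, and let $v(\alpha)=|V(\alpha)\setminus\{1,2\}|$.

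\paragraph{The certificate.}
Fix a decoy of family $j$, and let $Y_a$ be the entry of $y_a$ there. For $a\ge1$ it takes three values. So there are functions $u_1,u_2$ with
\[
\E[u_l(Y)Y^i]=1_{\{i=l\}}\qquad(i=0,1,2).
\]
For any $\varphi$, $\E[u_l\varphi]$ is the coefficient of $Y^l$ in the quadratic that interpolates $\varphi$. Hence $\E u_l^2\le C/(\varepsilon^2p_j)\le K/\sigma^2$ and $|\E[u_lY^i]|\le C^i$. Define
\[
U_e=u_1(Y_a)u_1(Y_b),\qquad U_e=u_2(Y_a),\qquad U_e=u_1(Y_a)
\]
for an ordinary edge $(j,a,b)$, a loop $(j,a,a)$ and an edge $(j,0,a)$ respectively.

Introduce a formal variable $\Theta_e$ for each edge, and let $H_j=\sum_{e=(j,a,b)}\Theta_eY_aY_b$. For $e$ of color $j$, define the power series
\[
\psi_e(\Theta)=\frac{\E[U_e\exp H_j]}{\E\exp H_j},\qquad h(\Theta)=\frac{\E[z_1z_2\exp\ip\Theta G]}{\E\exp\ip\Theta G}.
\]
By construction $\psi_e=\Theta_e+O(\Theta^2)$. So the $\psi_e$ can serve as new variables, and since $h(0)=0$ we can write
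\[
h=\sum_{\beta\ne\emptyset}c_\beta\,\psi^\beta.
\]

Let $g_\beta$ be the average of $\prod_{e\in\beta}U_e$ over all ways of evaluating its factors at distinct decoys of the right colors. Decoys are independent of one another and of everything else. Hence $\E[g_\beta\exp\ip\Theta G]=\psi^\beta\,\E\exp\ip\Theta G$. Put $g=\sum_{|\beta|\le D}c_\beta g_\beta$. Comparing coefficients up to degree $D$ gives
\begin{equation}\label{eq:cert}
\E[f\,z_1z_2]=\E[f\,g]\qquad\text{whenever }\deg f\le D.
\end{equation}
It remains to bound $\|g\|_2=(\E g^2)^{1/2}$.

\begin{lemma}\label{lem:support}
If $c_\beta\ne0$, then every vertex of $V(\beta)\setminus\{1,2\}$ has degree at least three in $\beta$, where loops count twice.
\end{lemma}

\begin{proof}
Fix $a\ge3$. Let $\mathcal I_l$ be the ideal of series whose monomials all have degree at least $l$ at vertex $a$. If $e$ has degree $l$ at $a$, then $\psi_e\in\mathcal I_l$, because $\E[u_lY^i]=0$ for $i<l$. The inverse series is obtained by iterating
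\begin{equation}\label{eq:iterate}
\Theta_e\leftarrow\psi_e-N_e(\Theta),\qquad N_e(\Theta)=\psi_e(\Theta)-\Theta_e,
\end{equation}
so it has the same property. Thus $\mathcal I_3$ is the same ideal in both sets of variables.

Now integrate out $y_a$, working modulo $\mathcal I_3$. Only its first two moments matter. By \eqref{eq:two}, the terms of $\ip\Theta G$ that involve $a$ are replaced by
\[
\sum_j\frac{\lambda_j}2\Big\|\sum_{b\ne a}\Theta_{jab}\Pi_jy_b\Big\|^2
\]
plus a nonrandom series, which cancels in the ratio defining $h$. So $h(\Theta)\equiv h(\Theta')$, where $\Theta'$ vanishes on the edges at $a$, and otherwise
\[
\Theta'_{jbb'}=\Theta_{jbb'}+\lambda_j\Theta_{jab}\Theta_{jab'}\quad(b\ne b'),\qquad\Theta'_{jbb}=\Theta_{jbb}+\tfrac12\lambda_j\Theta_{jab}^2.
\]
A single decoy of family $j$ has variance $\lambda_j$. So the same computation gives $\psi_e(\Theta)\equiv\psi_e(\Theta')$ for $a\notin e$, with the same $\Theta'$. For $a\in e$ we have $\psi_e(\Theta')=0$. Therefore
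\[
h(\Theta)\equiv\sum_{\beta:\,a\notin V(\beta)}c_\beta\,\psi(\Theta)^\beta\pmod{\mathcal I_3}.
\]
The sum of the remaining terms lies in $\mathcal I_3$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:size}
If $1\le|\beta|\le D$, then $|c_\beta|\le K^{|\beta|}\sigma^{2v(\beta)}$.
\end{lemma}

\begin{proof}
We first bound the coefficients of $\Theta^\alpha$, for $1\le d=|\alpha|\le D$:
\begin{equation}\label{eq:coef}
|[\Theta^\alpha]\psi_e|\le K^d\sigma^{2|V(\alpha)\setminus V(e)|},\qquad|[\Theta^\alpha]h|\le K^d\sigma^{2v(\alpha)}.
\end{equation}
Each coefficient is a joint cumulant divided by $\alpha!$. A cumulant is a sum of products of moments over set partitions, with total weight at most $K^d$. For $\psi_e$, every vertex outside $e$ contributes at least one factor $|\E Y^i|\le C^i\sigma^2$ to each product. This gives the first bound.

In $h$ the decoys cancel, so we may restrict each $G_e$ to the informative coordinates. Let $\rk(\alpha)$ be the number of edges in a spanning forest of $\alpha$ after deleting vertex $0$. The cumulant vanishes if some component of that graph avoids $\{1,2\}$. Otherwise $\rk(\alpha)\ge v(\alpha)$. Rank is subadditive over the blocks of a partition. So it suffices to show that
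\begin{equation}\label{eq:forest}
\E\prod_{e\in\alpha}|G_e|\le K^{|\alpha|}p^{\rk(\alpha)}.
\end{equation}
Let $S_a$ be the support of $x_a$ on the informative coordinates, and let $N=\Lambda+\max_{a\in V(\alpha)}|S_a|$. Every edge has $|G_e|\le CN^2$. Since $1/t\le p$, an ordinary edge has $|G_e|\le C(|S_a\cap S_b|+pN^2)$. Given the classes and the sizes $|S_a|$, the supports are independent, and each is uniform within a set of $t/2$ coordinates. Averaging over $S_a$ then bounds $|S_a\cap S_b|$ by $2pN^2$. Remove the leaves of a spanning forest one at a time, and use $\E N^{2d}\le K^d$. This proves \eqref{eq:forest}.

To pass to the variables $\psi$, set all variables outside $V(\beta)\cup\{0\}$ to zero and discard terms of degree above $D$. This does not change $c_\beta$, and it leaves $O(D^2)$ variables. For a series $F$ and a set $R\subseteq[m]$, define
\[
\|F\|_{R,\rho}=\sum_\alpha|F_\alpha|\,\sigma^{-2|V(\alpha)\setminus R|}\rho^{|\alpha|}.
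\]
Suppose we substitute series $\Theta_e(\psi)$ with $\|\Theta_e\|_{V(e),\rho}\le2\rho$. Every new vertex of a product is a new vertex of one of its factors, so $\|F(\Theta(\psi))\|_{R,\rho}\le\|F\|_{R,2\rho}$.

By \eqref{eq:coef} there is a $\rho=1/K$ with $\|h\|_{\{1,2\},2\rho}\le1$ and $\|N_e\|_{V(e),2\rho}\le\rho$, since $N_e$ starts in degree two. Starting from zero, iteration \eqref{eq:iterate} therefore keeps $\|\Theta_e\|_{V(e),\rho}\le2\rho$. After $D$ steps it equals the inverse series up to degree $D$. Hence $\|\sum c_\beta\psi^\beta\|_{\{1,2\},\rho}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $|\beta|=d$. Two terms in the average $g_\beta$ are orthogonal unless they use the same set of decoys. So
\[
\E g_\beta^2\le(3d/n)^d\prod_{e\in\beta}\E U_e^2\le\Big(\frac K{n\sigma^4}\Big)^d.
\]
Moreover $g_\beta$ and $g_{\beta'}$ are orthogonal if $V(\beta)\ne V(\beta')$, as one sees by averaging over a sample that occurs in only one of them.

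There are at most $4m^v$ vertex sets with $v(\beta)=v$, and each supports at most $K^d$ multisets of $d$ edges. By Lemma~\ref{lem:support}, only $v\le2d/3$ occurs. Also $1\le m\sigma^4\le(n\sigma^4)^{3/2}n^{-\gamma}$. So Lemma~\ref{lem:size} gives
\[
\Big\|\sum_{|\beta|=d}c_\beta g_\beta\Big\|_2^2\le K^d\sum_{v\le2d/3}\frac{(m\sigma^4)^v}{(n\sigma^4)^d}\le\big(Kn^{-2\gamma/3}\big)^d,
\]
with a larger $K$ in the last step. If $c$ is small and $n$ is large, then $K\le n^{\gamma/12}$. Summing the square roots over $d\ge1$ gives $\|g\|_2\le n^{-\gamma/4}$. The theorem follows from \eqref{eq:cert} and Cauchy--Schwarz.
\end{proof}

\end{document}
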